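# Note on the minimax rate of Thompson sampling for large decision problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision support system that runs on a single data stream must learn the system dynamics from its own decisions. Hu et al. (2019) showed that the strategy selected at time $t$ by approximate Thompson sampling has regret $O_P\{(\log t/t)^{1/2}\}$, assuming that the sampled parameter converges to the truth at rate $t^{-1/2}$. That assumption already fails when choosing between two treatments, and without it the algorithm can be inconsistent. We remove both the assumption and the logarithm for a modified sampler. In smooth parametric models that satisfy a recurrence condition and are identified by some fixed mixture of strategies, its expected regret is at most $Ct^{-1/2}$ at every time $t$, uniformly over compact sets of interior parameters. The state space, action space and class of strategies are general, and no margin condition is needed. The rate is minimax whenever the optimal value has a kink.

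## 1. Introduction

In mobile health, disease control and resource management, the data used to improve a decision strategy are generated by the strategy in use. Every recommendation is acted upon, so a useful guarantee should cover the strategy in force at each time.

Hu et al. (2019) give such a guarantee for a version of Thompson (1933) sampling. Their algorithm draws a parameter $\tilde\theta^t$ from a normal distribution centred at the maximum likelihood estimator, and plans over $r^t$ steps in the sampled model. With discount factor $\gamma$, their Theorem 1 bounds the regret by $O_P\{(r^t/t)^{1/2}+\gamma^{r^t}\}$, which is at best $O_P\{(\log t/t)^{1/2}\}$. It rests on their assumption (A6), which we read as $\tilde\theta^t-\theta^*=O_P(t^{-1/2})$, where $\theta^*$ is the true parameter. This is a hypothesis about the algorithm's own behaviour. It often conflicts with the algorithm's purpose, because a successful algorithm largely stops collecting data on inferior actions.

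We prove the rate $t^{-1/2}$ from conditions on the model alone. The sampler is updated in stages, and with probability of order $t^{-1/2}$ it uses an exploratory strategy. Some change to the original algorithm is necessary, as it can be inconsistent under our conditions. Exploration alone locates $\theta^*$ only to within $t^{-1/4}$. Our main step is a contraction inequality which shows that the Thompson draws supply the remaining information in the directions that affect the decision.

The closest earlier result is that of Li & Laber (2019), who add forced exploration to Thompson sampling and bound the same regret through posterior contraction. Their rate deteriorates as exploration is reduced: in their two-state example, exploration probability $t^{-1/4}$ gives the rate $t^{-1/4+\delta}$ for any $\delta>0$. Adelman et al. (2024) treat finite parameter sets under an informativeness condition. Gopalan & Mannor (2015) bound cumulative regret in finite problems, and Goo & Hong (2026) bound cumulative Bayesian regret in tabular and linear mixture models. Liu et al. (2024) obtain per-period bounds, with logarithmic factors, for bandits and tabular problems. For linear bandits, cumulative bounds without logarithms appear in Wang (2026) and in the preprint arXiv:2612.40460. Faster rates are available given accurate estimators and margin conditions (Luedtke & Chambaz, 2017; Wang et al., 2026). We know of no earlier frequentist per-period bound of order $t^{-1/2}$ for general smooth dynamics that allows the information under the optimal strategy to be singular.

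Several ingredients are borrowed. Exploration at rate $t^{-1/2}$ is standard when regret is quadratic in the estimation error (Broder & Rusmevichientong, 2012; Simchowitz & Foster, 2020), although here it may be linear. Liu & Wang (2023) use this amount of exploration, with a matching ridge penalty, to linearize a parametric bandit. Abeille & Lazaric (2017) use convexity of the optimal value to analyse linear Thompson sampling. Xu et al. (2022) hold each sampled strategy for a geometric time.

Section 2 describes the algorithm and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. Proofs are in the Supplementary Material that follows.

## 2. Thompson sampling with parametric models

At time $t=1,2,\ldots$ the decision maker sees a state $S^t$, takes an action $A^t$ and receives utility $U^t=U(S^{t+1},A^t,S^t)$. The state and action spaces are standard Borel. Given the past, $S^{t+1}$ has density $f(\cdot\mid S^t,A^t;\theta^*)$, where $\theta^*$ lies in a compact convex set $\Theta\subset\mathbb R^q$ with nonempty interior. The densities are positive and jointly measurable, relative to a dominating kernel that may depend on the current state and action but not on $\theta$.

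Write $\ell^v(\theta)=\log f(S^{v+1}\mid S^v,A^v;\theta)$, and let $J(s,a;\theta)$ be the Fisher information of one transition. We use $|\cdot|$ for Euclidean and operator norms, and put $\|x\|_W^2=x^{\rm T}Wx$.

A strategy $\pi$ is a measurable map from states to actions. Its value is
$$V_\theta(\pi)=E^\pi_\theta\sum_{t\ge1}\gamma^{t-1}U^t,$$
where $\gamma\in(0,1)$ and $S^1$ has a known law $f^1$. For a given class $\Pi$ of strategies, put $V^{\rm opt}_\theta=\sup_{\pi\in\Pi}V_\theta(\pi)$. The regret of $\pi$ is $R_\theta(\pi)=V^{\rm opt}_\theta-V_\theta(\pi)$.

Stage $k=0,1,\ldots$ consists of the $n_k=2^k$ times in $T_k=\{2^k,\ldots,2^{k+1}-1\}$. We assume a planner that returns $\pi_{k,\theta}\in\Pi$, jointly measurable in $\theta$ and the state, with
$$R_\theta(\pi_{k,\theta})\le C_0n_k^{-1/2}.$$
Maximizing the value truncated at $\lceil-\log n_k/\log\gamma^2\rceil$ steps, essentially as Hu et al. do, gives $C_0=2/(1-\gamma)$.

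The algorithm has three further inputs:

- a distribution $\xi$ over a jointly measurable family of strategies in $\Pi$;
- a holding probability $\lambda\in[0,1)$;
- the law of a perturbation $Z\in\mathbb R^q$.

Let $\mathcal P_\Theta$ denote projection onto $\Theta$. Start with $W_0=I$ and any $\hat\theta_0=\check\theta_0\in\Theta$. Stage $k$ proceeds as follows.

(i) Draw a new strategy at the first time of the stage. At each later time, independently, keep the current strategy with probability $\lambda$ and otherwise draw a new one. Call the strategy in force $\hat\pi^t$, and set $A^t=\hat\pi^t(S^t)$.

(ii) With probability $\epsilon_k=n_k^{-1/2}/2$, a new strategy is drawn from $\xi$ and is called exploratory. Otherwise it is $\pi_{k,\tilde\theta}$, where
$$\tilde\theta=\mathcal P_\Theta(\hat\theta_k+W_k^{-1/2}Z)$$
with a fresh copy of $Z$.

(iii) At the end of the stage, put $M_k=n_k^{1/2}I+\sum_{v\in T_k}J(S^v,A^v;\check\theta_k)$ and
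$$W_{k+1}=\tfrac12W_k+M_k,\qquad W_{k+1}\hat\theta_{k+1}=\tfrac12W_k\hat\theta_k+M_k\check\theta_k+\sum_{v\in T_k}\nabla\ell^v(\check\theta_k).\tag{1}$$

(iv) Let the pilot estimator $\check\theta_{k+1}$ be a measurable maximizer over $\Theta$ of the likelihood of the stage's exploratory transitions. It is arbitrary if there are none.

*Remark 1.* Update (1) is a Fisher scoring step from the pilot estimator, with a ridge penalty and geometric forgetting of earlier stages. Taking $\lambda=0$ gives a fresh draw at every time, as in Hu et al. (2019).

## 3. Asymptotic properties

For a law $\mu$ on states and $\beta\in[0,1)$, define the occupation measure
$$d^\pi_\theta(\mu,\beta)=(1-\beta)\sum_{i\ge0}\beta^i\,{\rm pr}^\pi_\theta(S^{1+i}\in\cdot\,),\qquad S^1\sim\mu .$$
Let $\rho^2_{s,a}(\theta,\alpha)=\int\{f^{1/2}(\cdot\mid s,a;\theta)-f^{1/2}(\cdot\mid s,a;\alpha)\}^2$. We assume the following, for some integer $m\ge1$ and some $\kappa\in(0,1]$.

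**(C1)** The utility satisfies $|U|\le1$.

**(C2)** The function $\log f(s'\mid s,a;\theta)$ is twice continuously differentiable in $\theta$. Its gradient and Hessian are bounded on $\Theta$ by an envelope $D(s',a,s)$, with $\sup_{\theta,s,a}E_\theta(D^p\mid s,a)<\infty$ for every $p\ge1$.

**(C3)** For each $\theta$ there is a law $\nu_\theta$ such that, from every state $s$ and under every randomized history-dependent choice of actions,
$$m^{-1}\sum_{j=1}^m{\rm pr}_\theta(S^{1+j}\in\cdot\mid S^1=s)\ge\kappa\nu_\theta .$$
Moreover, for each $\pi\in\Pi$, the measure $d^\pi_\theta(f^1,\gamma)$ has a density $w$ relative to $\nu^\pi_\theta=d^\pi_\theta(\nu_\theta,\lambda)$, with $\int w^2d\nu_\theta^\pi\le1/\kappa$.

**(C4)** For all $\theta,\alpha\in\Theta$,
$$\iint\rho^2_{s,\pi(s)}(\theta,\alpha)\,\nu^\pi_\theta(ds)\,\xi(d\pi)\ge\kappa|\alpha-\theta|^2 .$$

Some recurrence is needed because value is measured from $f^1$ and there is only one trajectory. If $\lambda=\gamma$ and $\nu_\theta=f^1$, then $w=1$, and (C3) asks only that the process return to its initial law at a positive rate. This covers all episodic problems with bounded episode length, including those with states that only particular strategies reach. Condition (C4) concerns $\xi$ alone. The optimal strategy may carry no information about $\theta$.

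**Theorem 1.** *Assume (C1)–(C4), and let $\Theta_0$ be a compact subset of the interior of $\Theta$.*

*(i) If $Z$ is standard normal, then $R_{\theta^*}(\hat\pi^t)=O_P(t^{-1/2})$, uniformly in $\theta^*\in\Theta_0$.*

*(ii) If $Z$ has the multivariate Student distribution with $q+3$ degrees of freedom, then*
$$\sup_{\theta^*\in\Theta_0}E_{\theta^*}R_{\theta^*}(\hat\pi^t)\le Ct^{-1/2}\qquad(t\ge1).$$
*The constant depends only on $q,\gamma,\lambda,m,\kappa,C_0$, the moment bounds in (C2), the diameter of $\Theta$, and the distance from $\Theta_0$ to the boundary of $\Theta$.*

The sizes of the state space, the action space and $\Pi$ thus enter only through these constants. Summing (ii) bounds the expected cumulative regret to time $T$ by $2CT^{1/2}$. The next result shows that the rate cannot be improved in any model whose optimal value has a kink.

**Theorem 2.** *Assume (C1) and (C2), and suppose that $\theta\mapsto V_\theta^{\rm opt}$ is not differentiable at an interior point $\theta_0$. There is $c>0$ such that, for all large $t$, every rule for choosing actions and every $\hat\pi^t\in\Pi$ based on the data available at time $t$ satisfy*
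$$\sup_{|\theta-\theta_0|\le t^{-1/2}}E_\theta R_\theta(\hat\pi^t)\ge ct^{-1/2}.$$

When (A6) does hold, a simpler argument sharpens the bound for the original algorithm.

**Proposition 1.** *Assume (C1) and (C2). Let $\hat\pi^t$ maximize over $\Pi$ the value truncated at $r^t$ steps under $\tilde\theta^t\in\Theta$. At every $\theta^*$ for which $\tilde\theta^t-\theta^*=O_P(t^{-1/2})$,*
$$R_{\theta^*}(\hat\pi^t)=O_P(t^{-1/2}+\gamma^{r^t}).$$
*Outside a Lebesgue null set of such $\theta^*$, the regret is $O_P(t^{-1}+\gamma^{r^t})$.*

*Remark 2.* The first bound is essentially the simulation lemma (Kearns & Singh, 2002). It shows that a long planning horizon has no statistical cost. The work in Theorem 1 lies in dispensing with (A6).

## 4. Illustrative examples

In each example the state is the most recent binary outcome, the utility is the next outcome, and $\Pi$ consists of the constant strategies. Success probabilities lie in $[0.1,0.9]$ and have bounded first and second derivatives. Hence (C1)–(C3) hold with $\lambda=0$, $m=1$ and $\nu_\theta$ uniform. By the original algorithm we mean that of Hu et al., with sampling covariance equal to the inverse of the accumulated Fisher information at the maximum likelihood estimator.

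### 4.1. Two treatments

Let the success probabilities be $(\theta_1,\theta_2)\in[0.1,0.9]^2$. Condition (C4) holds with $\xi$ uniform, and $V^{\rm opt}_\theta=\max(\theta_1,\theta_2)/(1-\gamma)$ has a kink. Theorems 1 and 2 therefore give matching rates.

However, the original algorithm violates (A6) at every interior point with $\theta_1^*\ne\theta_2^*$. If (A6) held, the worse treatment would be used $o_P(t)$ times. The standard deviation of its sampled success probability would then be of larger order than $t^{-1/2}$, which contradicts (A6).

### 4.2. Inconsistency of the original algorithm

Let $\Theta=[-1,1]$, with success probabilities
$$p_0(\theta)=1/2+\theta^2/10,\qquad p_1(\theta)=p_0(\theta)+\theta/4 .$$
Treatment 1 is better exactly when $\theta>0$. Condition (C4) holds with $\xi$ concentrated on treatment 1, since $p_1'\ge1/20$.

Take $\theta^*\in(0,1)$ and a positive starting value. With positive probability the first outcome, under treatment 1, is a failure. Consider the path on which only treatment 0 is used afterwards. The likelihood is $1-p_1(\theta)$ times an even function of $\theta$, so its maximizer is nonpositive. By the law of large numbers the maximizer converges almost surely to $-\theta^*$, and the information there grows linearly.

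Given the outcomes under treatment 0, the probabilities of a positive draw are therefore at most $1/2$ and are summable. So with positive probability no positive draw ever occurs, and the regret equals $\theta^*/\{4(1-\gamma)\}$ for all $t\ge2$. This is the closed-loop identification problem of Borkar & Varaiya (1979).

### 4.3. The role of identifiability

Condition (C4) cannot simply be deleted from Theorem 1(ii). Let $\Theta=[-2,2]^q$ and $\Theta_0=[-1,1]^q$. Let the actions be $K\asymp h^{-q}$ points of $\Theta_0$ that are $h$-separated. Action $a$ succeeds with probability $1/2+h^2\phi\{(\theta-a)/h\}$, where $\phi$ is smooth, is supported in the open unit ball, and satisfies $0\le\phi\le\phi(0)=1/4$. Conditions (C1)–(C3) hold uniformly in $h\le1$.

We follow the argument of Auer et al. (2002). When all success probabilities equal $1/2$, some action $a$ is used at most $3t/K$ times on average and is selected at time $t$ with probability at most $3/K$. The Kullback–Leibler divergence from this law to that under $\theta=a$ is $O(th^{q+4})$. Take $h$ to be a small multiple of $t^{-1/(q+4)}$. Pinsker's inequality then gives expected regret at least $h^2/8\asymp t^{-2/(q+4)}$ at $\theta=a$, whatever the algorithm.

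## 5. Discussion

Thompson sampling can attain the parametric rate for the regret when parts of the parameter are estimated far more slowly. Theorem 1 concerns a modified algorithm, and its conditions are not nested with those of Hu et al. Conditions (C2) and (C3) are uniform over states, so they do not cover the influenza and mallard models of that paper as they stand. Our constant grows rapidly with $q$, and we have not proved the bound in expectation for normal perturbations. It would be useful to obtain polynomial dependence on $q$ and to replace (C3) by a drift condition.

## Supplementary material

### S1. Conventions

Fix $\theta^*\in\Theta_0$, and drop it from $\nu$, $\nu^\pi$ and $R$. Positive constants $c,C$ depend only on the quantities listed in Theorem 1, and $C_p$ also depends on $p$. The symbol $\Xi$ denotes a nonnegative random variable with $E\Xi^p\le C_p$ for every $p\ge1$, uniformly in the stage and in $\theta^*$. All of these may change from line to line. Sums and products of variables of type $\Xi$ are again of this type.

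Within stage $k$ write $n=n_k$. Let $\mathcal F_k$ be the history up to the first state of the stage, and let $Q_k$ be the law of a new strategy given $\mathcal F_k$.

We use Rosenthal's inequality (Hall & Heyde, 1980, Theorem 2.12). For martingale differences $e^v\in\mathbb R^q$ and $p\ge2$,
$$E\Big|\sum e^v\Big|^p\le C_p\,E\Big\{\sum E(|e^v|^2\mid\text{past})\Big\}^{p/2}+C_p\sum E|e^v|^p .$$

For fixed $(s,a)$, abbreviate the density to $f_\theta$ and its logarithm to $\ell(\theta)$. Then $|\nabla^2f_\theta|\le(D^2+D)f_\theta$. Integrating Taylor's formula for $f_\theta$ shows that the score has mean zero. Expanding $\ell$ then shows that the Kullback–Leibler divergence between $f_\theta$ and $f_\alpha$, and hence also $\rho^2_{s,a}(\theta,\alpha)$, is at most $C|\theta-\alpha|^2$.

The derivatives of $x^{\rm T}\nabla\ell(\alpha)f_\beta^{1/2}$ in $\alpha$ and $\beta$ have $L^2$ norm at most $C|x|$. By Minkowski's inequality, for all $\alpha,\beta,\theta\in\Theta$,
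$$\big[E_\beta\{x^{\rm T}\nabla\ell(\alpha)\}^2\big]^{1/2}\le\|x\|_{J(s,a;\theta)}+C|x|\,(|\alpha-\theta|+|\beta-\theta|).\tag{2}$$

### S2. Estimation

Given $\mathcal F_k$, the pairs $X^v=(S^v,\hat\pi^v)$, $v\in T_k$, form a homogeneous Markov chain. Here a strategy is represented by the index with which it was drawn.

**Lemma 1.** *This chain has an invariant law $\Gamma$ with $\Gamma(ds,d\pi)\ge\kappa\,\nu^\pi(ds)Q_k(d\pi)$. For measurable $|\varphi|\le1$,*
$$\Big|\sum_{v\in T_k}\{\varphi(X^v)-\Gamma\varphi\}\Big|\le\Xi n^{1/2}.$$

*Proof.* Let $P$ be the kernel and $\bar P=m^{-1}\sum_{j=1}^mP^j$. By (C3), $\bar P\ge\kappa(1-\lambda)\,\nu\otimes Q_k$. Thus $\bar P$ contracts total variation and has a unique invariant law $\Gamma$. Since $P$ commutes with $\bar P$, we have $\Gamma P=\Gamma$.

By (C3), the state marginal $\Gamma_S$ is at least $\kappa\nu$. Let $P_0$ be the kernel that moves the state and keeps the strategy. Invariance reads $\Gamma=(1-\lambda)\Gamma_S\otimes Q_k+\lambda\Gamma P_0$, and iterating this identity gives the lower bound.

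Now put
$$\psi=m^{-1}\sum_{j=1}^m\sum_{i=0}^{j-1}P^i\sum_{l\ge0}\bar P^l(\varphi-\Gamma\varphi).$$
Then $|\psi|\le C$ and $\psi-P\psi=\varphi-\Gamma\varphi$. The sum in the lemma is therefore a bounded term plus a martingale with bounded increments, and Rosenthal's inequality applies. ∎

The next proof follows the method of Ibragimov & Has'minskii (1981).

**Lemma 2.** *The pilot error $\delta_k=n_k^{1/4}|\check\theta_k-\theta^*|$ satisfies $\delta_k\le\Xi$.*

*Proof.* The case $k=0$ is trivial, so we study $\check\theta_{k+1}$. Let $\mathcal E$ be the set of exploratory times in stage $k$, and put
$$L(\alpha)=\sum_{v\in\mathcal E}\{\ell^v(\alpha)-\ell^v(\theta^*)\},\qquad H(\alpha)=\sum_{v\in\mathcal E}\rho^2_{S^v,A^v}(\theta^*,\alpha),\qquad y(\alpha)=n^{1/4}|\alpha-\theta^*|.$$

The set $\mathcal E$ is determined by the algorithm's coin tosses. Its size is at most a sum of $n$ independent variables, each geometric with probability $\epsilon_k$ and zero otherwise. Hence $|\mathcal E|\le\Xi n^{1/2}$. Applying the inequalities of Rosenthal and Minkowski conditionally on $\mathcal E$ gives $|\nabla L(\theta^*)|\le\Xi n^{1/4}$ and $\sup_\Theta|\nabla^2L|\le\Xi n^{1/2}$. Therefore, simultaneously for all $\alpha\in\Theta$,
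$$|\nabla L(\alpha)|\le\Xi n^{1/4}\{1+y(\alpha)\}.\tag{3}$$

Fix $\alpha$. Since $\rho^2\le C|\alpha-\theta^*|^2$, there is a constant $i_0$ such that (C4) holds with $\kappa/2$ when the series defining $\nu^\pi$ is truncated at $i_0$. Condition on the history up to $X^u$, and consider exploratory strategies drawn at times $u+1,\ldots,u+m$. By (C3) and the truncated (C4), the next $m+i_0$ times contribute at least $c\epsilon_k|\alpha-\theta^*|^2$ to $H(\alpha)$ in conditional expectation.

This contribution, $B$ say, lies in $[0,2(m+i_0)]$. Thus $e^{-B/2}\le1-cB$. Multiplying conditional expectations over $\lfloor(n-1)/(m+i_0)\rfloor$ successive blocks gives
$$Ee^{-H(\alpha)/2}\le Ce^{-cy(\alpha)^2}.$$

The Hellinger affinity is $1-\rho^2/2\le e^{-\rho^2/2}$, so $Ee^{\{L(\alpha)+H(\alpha)\}/2}\le1$. By the Cauchy–Schwarz inequality,
$$Ee^{L(\alpha)/4}\le Ce^{-cy(\alpha)^2}.\tag{4}$$

Take a maximal $n^{-1/4}$-separated subset of $\Theta$, and let $\alpha_0$ be a point of it nearest to $\check\theta_{k+1}$. As $L(\check\theta_{k+1})\ge0$, inequality (3) gives $L(\alpha_0)\ge-\Xi\{2+y(\alpha_0)\}$. For a point $\alpha$ of the net, write $y=y(\alpha)$. Then (4) and Markov's inequality give, for every $p$,
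$${\rm pr}(\alpha_0=\alpha)\le{\rm pr}(\Xi>y^{1/2})+{\rm pr}\{L(\alpha)\ge-y^{1/2}(2+y)\}\le C_p(1+y)^{-p}.$$
At most $C(1+y)^q$ points of the net satisfy $y(\alpha)\le y$. Hence $y(\alpha_0)$ has bounded moments of all orders, and so does $y(\check\theta_{k+1})\le y(\alpha_0)+1$. ∎

**Lemma 3.** *Let $z_k=\|\hat\theta_k-\theta^*\|_{W_k}$ and*
$$G_k=\iint J\{s,\pi(s);\theta^*\}\,\nu^\pi(ds)\,Q_k(d\pi).$$
*Then $z_k\le\Xi$, and $n_kG_k\preceq\Xi W_{k+1}$ for an $\mathcal F_{k+1}$-measurable $\Xi$.*

*Proof.* Write $\Delta=\theta^*-\check\theta_k$, so that $n|\Delta|^2=\delta_k^2n^{1/2}$. Let $J^v$ and $J_*^v$ be the information at $(S^v,A^v)$ under $\check\theta_k$ and $\theta^*$ respectively. All sums are over $T_k$. The matrix
$$\bar M=n^{1/2}I+n\int J\{s,\pi(s);\theta^*\}\,\Gamma(ds,d\pi)$$
is $\mathcal F_k$-measurable. Lemma 1 gives
$$\kappa nG_k\preceq\bar M,\qquad\Big|n^{1/2}I+\sum J^v_*-\bar M\Big|\le\Xi n^{1/2}.$$
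By (2), $J_*^v\preceq2J^v+C|\Delta|^2I$. Both $M_k$ and $\bar M$ dominate $n^{1/2}I$, so Lemma 2 yields
$$\bar M\preceq\Xi M_k,\qquad\sum(J^v_*+|\Delta|^2I)\preceq\Xi\bar M.\tag{5}$$
Since $M_k\preceq W_{k+1}$, the assertion about $G_k$ follows.

Next write $\nabla\ell^v(\check\theta_k)=J^v\Delta+B^v+e^v$, where $e^v$ is a martingale difference and
$$B^v=\int\nabla\ell(\check\theta_k)\,\{f_{\theta^*}-f_{\check\theta_k}-\Delta^{\rm T}\nabla f_{\check\theta_k}\},$$
with the densities taken at $(S^v,A^v)$. Taylor's formula, the Cauchy–Schwarz inequality and (2) give
$$|x^{\rm T}B^v|\le C|\Delta|^2(\|x\|_{J^v}+|x||\Delta|).$$
Now $\sum\|x\|_{J^v}\le n^{1/2}\|x\|_{M_k}$ and $|x|\le n^{-1/4}\|x\|_{M_k}$. Hence
$$\Big\|\sum B^v\Big\|_{M_k^{-1}}\le C\delta_k^2(1+\delta_k)\le\Xi .$$

By (2), the conditional covariance of $e^v$ is at most $2J^v_*+C|\Delta|^2I$. By (5), the martingale $\bar M^{-1/2}\sum e^v$ therefore has predictable variation at most $\Xi$. Its $n$ increments have $p$th moments at most $C_pn^{-p/4}$. Rosenthal's inequality with $p\ge4$ gives $\|\sum e^v\|_{\bar M^{-1}}\le\Xi$. Another use of (5) gives $\|\sum e^v\|_{M_k^{-1}}\le\Xi$.

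Finally, (1) implies
$$W_{k+1}(\hat\theta_{k+1}-\theta^*)=\tfrac12W_k(\hat\theta_k-\theta^*)-n^{1/2}\Delta+\sum(B^v+e^v).$$
Take the norm $\|\cdot\|_{W_{k+1}^{-1}}$, and use $W_{k+1}\succeq W_k/2$ and $W_{k+1}\succeq M_k\succeq n^{1/2}I$. This gives
$$z_{k+1}\le2^{-1/2}z_k+\delta_k+\Xi .$$
As $z_0\le C$, Minkowski's inequality bounds every moment of $z_k$ uniformly in $k$. ∎

### S3. Linearization of the value

**Lemma 4.** *Under (C1) and (C2), for each $\pi\in\Pi$ there is a vector $b_\pi$, with $|b_\pi|\le C$, such that*
$$|V_{\theta^*+x}(\pi)-V_{\theta^*}(\pi)-b_\pi^{\rm T}x|\le C|x|^2\qquad(\theta^*+x\in\Theta).\tag{6}$$
*This holds with the same constant at every base point in $\Theta$. Under (C3) as well,*
$$(b_\pi^{\rm T}x)^2\le C\int\|x\|^2_{J\{s,\pi(s);\theta^*\}}\,\nu^\pi(ds)\qquad(x\in\mathbb R^q).\tag{7}$$

*Proof.* By (C2), the Hessian of the joint density of the first $T$ transitions under $\pi$ has $L^1$ norm at most $CT^2$. Since $\sum_T\gamma^{T-1}T^2<\infty$, Taylor's formula gives (6) with
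$$b_\pi=\sum_{T\ge1}\gamma^{T-1}E^\pi_{\theta^*}\Big\{U^T\sum_{v\le T}\nabla\ell^v(\theta^*)\Big\}.$$
Using $|U^T|\le1$ and exchanging the sums,
$$|b_\pi^{\rm T}x|\le(1-\gamma)^{-2}\int\|x\|_{J\{s,\pi(s);\theta^*\}}\;d^\pi_{\theta^*}(f^1,\gamma)(ds).$$
This shows that $|b_\pi|\le C$. With (C3) and the Cauchy–Schwarz inequality, it also gives (7). ∎

Define
$$F(x)=\sup_{\pi\in\Pi}\{b_\pi^{\rm T}x-R(\pi)\}.$$
This function is convex and Lipschitz, and $F(0)=0$. By (6),
$$V^{\rm opt}_{\theta^*+x}-V^{\rm opt}_{\theta^*}=F(x)+O(|x|^2).\tag{8}$$

Call $\pi$ *$\eta$-optimal at $x$* if $b_\pi^{\rm T}x-R(\pi)\ge F(x)-\eta$. In that case
$$F(x)-F(x')\le b_\pi^{\rm T}(x-x')+\eta\qquad(x'\in\mathbb R^q),\tag{9}$$
$$R(\pi)\le F(2x)+2F(-x)+2\eta.\tag{10}$$
Inequality (9) follows from $F(x')\ge b_\pi^{\rm T}x'-R(\pi)$. For (10), note that
$$F(2x)\ge2b_\pi^{\rm T}x-R(\pi)\ge2F(x)-2\eta+R(\pi),$$
and that $-F(x)\le F(-x)$ by convexity.

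### S4. Proof of Theorem 1

*Step 1: approximate optimality.* Let $\pi_k(x)$ be the strategy planned in stage $k$ at $\mathcal P_\Theta(\theta^*+x)$, and put $b_k(x)=b_{\pi_k(x)}$. This strategy is $C(|x|^2+n_k^{-1/2})$-optimal at $x$. If $\theta^*+x\in\Theta$, the claim follows from (6) and the accuracy of the planner. Otherwise $|x|\ge c$, and the claim holds because $b_\pi$ and $R(\pi)$ are bounded.

Since $W_k\succeq(n_k/2)^{1/2}I$, it follows that $\pi_k(x)$ is $\eta_k(x)$-optimal at $x$, where
$$\eta_k(x)=Cn_k^{-1/2}(1+\|x\|^2_{W_k}).$$

*Step 2: the contraction inequality.* Write the density of $Z$ as $g(|z|)$, where $g$ is positive, bounded and decreasing. Put
$$\omega_k=\sup\{F(x):\|x\|_{W_k}\le1\}.$$
We claim that, simultaneously for all $y\ge1$,
$$\sup_{\|x\|_{W_{k+1}}\le y}F(x)\le\tfrac12\omega_k+n_k^{-1/2}\big\{\Xi\,y\,g(2y+z_k)^{-1/2}+Cy^2\big\},\tag{11}$$
where $\Xi$ is $\mathcal F_{k+1}$-measurable.

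Fix the history and a vector $x$ with $\|x\|_{W_{k+1}}\le y$. Let $E_u$ denote the average over $u$ uniform on $\{\|u\|_{W_k}\le1/2\}$. Convexity and $F(0)=0$ give $F(u)\le\omega_k/2$. Apply Jensen's inequality, and then (9) at the points $x+u$ and $u$:
$$F(x)\le E_uF(x+u)\le\tfrac12\omega_k+E_u\{b_k(x+u)^{\rm T}x\}+E_u\eta_k(x+u).\tag{12}$$
Because $W_k\preceq2W_{k+1}$, we have $\|x+u\|_{W_k}\le2^{1/2}y+1/2\le2y$. The last term of (12) is therefore at most $Cy^2n_k^{-1/2}$.

For the middle term we compare $x+u$ with a Thompson draw in stage $k$. The density of $x+u$ is at most $C\det(W_k)^{1/2}$. On its support, the density of $\hat\theta_k-\theta^*+W_k^{-1/2}Z$ is at least $\det(W_k)^{1/2}g(2y+z_k)$. Moreover, $Q_k$ gives weight at least $1/2$ to Thompson draws. By (7) and Lemma 3,
$$E_u\{b_k(x+u)^{\rm T}x\}^2\le\frac{C\int(b_\pi^{\rm T}x)^2\,Q_k(d\pi)}{g(2y+z_k)}\le\frac{C\|x\|_{G_k}^2}{g(2y+z_k)}\le\frac{\Xi\,y^2}{n_k\,g(2y+z_k)} .$$
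Taking square roots and substituting in (12) proves (11).

*Step 3: iteration.* Put $a_k=n_k^{1/2}\omega_k$, so that $a_0\le C$. With $y=1$, inequality (11) gives $a_{k+1}\le2^{-1/2}a_k+Y_k$, where $Y_k=\Xi\,g(2+z_k)^{-1/2}$. Hence
$$a_k\le a_0+\sum_{j=0}^{k-1}2^{-j/2}Y_{k-1-j}.\tag{13}$$

In the Student case, $g(y)^{-1/2}\le C(1+y)^{q+3/2}$. Lemma 3 and (13) then give $a_k\le\Xi$.

In the normal case, Lemma 3 gives $\log(1+Y_k)\le\Xi$. For $K\ge2$, the probability that $Y_{k-1-j}>K2^{j/4}$ for some $j$ is thus at most $C\sum_{j\ge0}(\log K+j)^{-2}$. This tends to zero as $K\to\infty$. Outside this event, (13) gives $a_k\le CK$. Hence $a_k=O_P(1)$, uniformly in $k$ and $\theta^*$.

*Step 4: the regret.* The case $t=1$ is trivial. Let $t\in T_{k+1}$, so that $t<4n_k$. Given $\mathcal F_{k+1}$, the strategy $\hat\pi^t$ has law $Q_{k+1}$. It is exploratory with probability $\epsilon_{k+1}\le t^{-1/2}$, and its regret is then at most $2/(1-\gamma)$.

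Otherwise $\hat\pi^t=\pi_{k+1}(x)$, where $\|x\|_{W_{k+1}}\le z_{k+1}+|Z|$ and $Z$ is independent of $\mathcal F_{k+1}$. Apply (10), and then (11) with $y=1+2z_{k+1}+2|Z|$, to obtain
$$n_k^{1/2}R(\hat\pi^t)\le\tfrac32a_k+\Xi\,y\,g(2y+z_k)^{-1/2}+Cy^2 .$$

In the normal case the right side is $O_P(1)$ uniformly, which proves (i). In the Student case it is at most $\Xi(1+|Z|)^{q+5/2}$, with $\Xi$ independent of $Z$. Its expectation is bounded because $Z$ has $q+3$ degrees of freedom. This proves (ii). ∎

### S5. Proof of Theorem 2

Define $F$ at the base point $\theta_0$. By (8), $F$ is not differentiable at zero. As $F$ is convex, there are a unit vector $e$ and a constant $c_1>0$ such that $F(he)+F(-he)\ge c_1h$ for all $h>0$.

Take $h=t^{-1/2}$ and $\theta_\pm=\theta_0\pm he$. By (6) and (8), for large $t$ and every $\pi\in\Pi$,
$$R_{\theta_+}(\pi)+R_{\theta_-}(\pi)\ge F(he)+F(-he)+2R_{\theta_0}(\pi)-Ch^2\ge c_1h/2 .$$

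Let $P_\pm$ be the laws of the data and the internal randomization under $\theta_\pm$. By the chain rule, ${\rm KL}(P_+,P_-)\le Cth^2=C$. The inequality $\int\min(dP_+,dP_-)\ge\frac12e^{-{\rm KL}(P_+,P_-)}$ (Tsybakov, 2009, Lemma 2.6) then shows that the two expected regrets sum to at least $c_1e^{-C}h/4$. ∎

### S6. Proof of Proposition 1

Put $x=\tilde\theta^t-\theta^*$. By (6), $\hat\pi^t$ is $\eta$-optimal at $x$ with $\eta=C|x|^2+2\gamma^{r^t}/(1-\gamma)$. Since $F$ is Lipschitz, (10) gives the first bound.

By (6), each function $V_\theta(\pi)+C|\theta|^2$ has a supporting hyperplane at every point, and so is convex. The same is then true of $V_\theta^{\rm opt}+C|\theta|^2$. Alexandrov's theorem states that a convex function has a second-order Taylor expansion at almost every point (Evans & Gariepy, 1992, §6.4). At such a point $\theta^*$, (8) gives $F(x)=b^{\rm T}x+O(|x|^2)$ for some $b$. The linear terms cancel in (10), which gives the second bound. ∎
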